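# The Price of Universality in Pure Differential Privacy: Summing Constants and Randomized Noise Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

A data owner would like to publish one private answer that every recipient can adapt to their own prior and utility metric. This can be done optimally for a single count, but not for sums, histograms or several counts. We measure the obstruction in privacy budget. The *price of universality* is the least $\Lambda$ such that one $\epsilon$-differentially private release matches every mechanism of budget $\epsilon/\Lambda$, up to a constant factor in error and in failure probability. We consider $d$-dimensional queries, $\epsilon\le1$, mechanisms that see only the true answer, recipients with finitely many candidate answers, and errors measured in the sensitivity norm.

For every norm, the price for the exact-recovery metric is $\Theta(\pi_1)$, where $\pi_1\in[\sqrt d,d]$ is the 1-summing constant of the norm. For every norm invariant under sign changes, $\pi_1$ also gives the price for all monotone utility metrics simultaneously, within a factor $O(\log d)$. The latter bound is attained by Laplace noise with random, published scales. Laplace noise with fixed scales can be polynomially worse, and sign invariance cannot simply be dropped. For all monotone metrics, the price is $\Theta(d^{\max\{1/2,\,1-1/p\}})$ for $\ell_p$ sensitivity, $\Theta(d)$ for $d$ counts, and $\Theta(\min\{\sqrt d,1/\epsilon\})$ for an integer histogram.

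## 1 Introduction

A differentially private statistic [8] is usually published once and read by many recipients. They hold different side information and judge accuracy by different metrics. Running a tailored mechanism for each of them would exhaust the privacy budget.

For one counting query there is no conflict. Ghosh, Roughgarden and Sundararajan [13] proved that every Bayesian recipient with a monotone loss can post-process the geometric mechanism into an optimal mechanism. Gupte and Sundararajan [14] proved the minimax analogue. Brenner and Nissim [5] then showed that no such mechanism exists for sums, histograms, or two or more counts. They suggested looking for an approximate notion that would cover these queries. Mohammady et al. [20] pursued universality in another way. Their R²DP framework draws the scale of the Laplace noise from a second distribution, which is optimized for the metric that the recipient names.

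This leaves a quantitative question. How much budget must the owner give up to serve all recipients of a vector query with one release, and which randomization should be used?

### 1.1 Paying for Universality with Budget

We compare one release of budget $\epsilon$ with all tailored mechanisms of budget $\epsilon/\Lambda$. Three observations lead to our bounds on $\Lambda$.

First, the hardest recipients are simple ones. A release that can test any two well-separated balls with exponentially small error serves every recipient, however many candidate answers the recipient has.

Second, the owner does not know the direction in which the two balls differ. The gradient of the log-likelihood has dual norm at most about $\epsilon$, yet it must correlate on average with every direction. The best achievable correlation is governed by a classical invariant of normed spaces, the 1-summing constant.

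Third, Pietsch's domination theorem supplies a probability measure that attains this correlation. We use it as the extra layer of randomness in a two-fold mechanism.

### 1.2 Contributions

All results assume $0<\epsilon\le1$ and the model of Section 2.

1. **Exact recovery, every norm.** The price is $\Theta(\pi_1)$, with absolute constants. The mechanism privately labels a random family of hyperplanes.
2. **All monotone metrics, every sign-invariant norm.** The price lies between $\Omega(\pi_1)$ and $O(\pi_1\ln(ed))$. The mechanism adds a single Laplace vector with random scales.
3. **Standard queries.** We determine the price for all monotone metrics, up to constants, for $\ell_p$ sensitivity and for the three families in [5].
4. **Two separations.** For one norm, random scales give price $O(\sqrt d\log d)$, while fixed-scale Laplace noise needs $\Omega(d^{3/4})$ even after arbitrary linear preprocessing. For another norm, which is not sign-invariant, exact recovery has price $\Theta(\sqrt d)$ but general metrics have price $\Omega(d/\log d)$.

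Section 2 fixes the model and Section 3 reduces universality to testing. Section 4 gives the mechanisms and the main theorem. Section 5 treats specific queries, Section 6 discusses earlier work, and Section 7 concludes. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Differential Privacy

Let $X=(\mathbb R^d,\|\cdot\|)$ have dual norm $\|\cdot\|_*$. We write $|\cdot|_p$ for the $\ell_p$ norm and $s\circ v$ for the coordinatewise product. The norm is *sign-invariant* if changing the signs of coordinates preserves it. In that case the dual norm is sign-invariant too.

The query has sensitivity one in $\|\cdot\|$ and takes values in a set $\Omega$. The model example is a sum of any number of records from the unit ball, so $\Omega=\mathbb R^d$. Section 5.1 also uses $\Omega=\mathbb N^d$ with the $\ell_1$ or $\ell_\infty$ norm. Let $B(a,r)=\{\theta\in\Omega:\|\theta-a\|\le r\}$.

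As in [5, 13], mechanisms are *oblivious*. A mechanism is a family $(P_\theta)_{\theta\in\Omega}$ of distributions on an arbitrary output space, indexed by the true answer.

**Definition 2.1.** A mechanism is $\epsilon$-DP if $P_\theta\le e^\epsilon P_{\theta'}$ whenever $\|\theta-\theta'\|\le1$.

On each of our domains, chaining gives
$$P_\theta\le e^{\epsilon(\|\theta-\theta'\|+1)}P_{\theta'}\qquad(\theta,\theta'\in\Omega).\tag{1}$$

### 2.2 Laplace Mechanism

Let $L$ have independent coordinates of density $\frac12e^{-|t|}$. The release $(\theta_i+L_i/w_i)_i$ has worst-case privacy loss $\sum_iw_i|v_i|$ under a shift $v$. We will use the bound
$$\mathbb E\,e^{\langle q,L\rangle}=\prod_i(1-q_i^2)^{-1}\le e^{4|q|_2^2/3}\qquad\text{if }|q|_\infty\le\tfrac12.\tag{2}$$

### 2.3 Utility Metrics

A recipient has a finite set $\Theta\subset\Omega$ of candidate answers and a loss $\ell(\theta,t)\ge0$. The loss is nondecreasing in the error $t=\|\text{estimate}-\theta\|$. The recipient either averages the expected loss over a prior on $\Theta$ or takes its maximum.

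We call these metrics *monotone*. They include all moments of the error. They also include usefulness, whose loss is $\mathbf 1\{t>\gamma\}$. The case $\gamma=0$ is *exact recovery*, the binary loss of [5].

### 2.4 The 1-Summing Constant

**Definition 2.2.** The constant $\pi_1=\pi_1(X)$ is the least $C$ such that every finite family of vectors satisfies
$$\sum_j\|v_j\|\le C\max_{\|u\|_*\le1}\sum_j|\langle u,v_j\rangle|.$$

We use two standard facts [7, 21]. First, $\sqrt d\le\pi_1\le d$. Second, by Pietsch's theorem, there is a probability measure $\mu$ on the dual unit ball with
$$\|v\|\le\pi_1\,\mathbb E_{\xi\sim\mu}|\langle\xi,v\rangle|\qquad(v\in\mathbb R^d).\tag{3}$$
Conversely, if some such measure satisfies (3) with a constant $C$, then $\pi_1\le C$.

## 3 The Universality Framework

### 3.1 Notions and Notations

**Definition 3.1.** Let $\kappa\ge1$. A mechanism $U$ is *$(\epsilon',\kappa)$-universal* if the following holds. For every finite $\Theta\subset\Omega$ and every $\epsilon'$-DP mechanism $M$ with outputs in $\mathbb R^d$, there is a randomized post-processing $T$ such that
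$$\Pr\big[\|T(U(\theta))-\theta\|>\kappa\gamma\big]\le\kappa\,\Pr\big[\|M(\theta)-\theta\|>\gamma\big]\tag{4}$$
for all $\theta\in\Theta$ and $\gamma\ge0$. It is *universal for exact recovery* if (4) is required only for $\gamma=0$.

Integrating (4) over the level sets of a monotone loss gives
$$\mathbb E\,\ell\big(\theta,\|T(U(\theta))-\theta\|/\kappa\big)\le\kappa\,\mathbb E\,\ell\big(\theta,\|M(\theta)-\theta\|\big)$$
at every $\theta\in\Theta$. The definition therefore covers Bayesian and minimax recipients. The benchmark $M$ may be designed for the recipient, while $U$ may not.

**Definition 3.2.** The *price* $\Lambda_\kappa$ is the infimum of those $\Lambda\ge1$ for which some $\epsilon$-DP mechanism is $(\epsilon/\Lambda,\kappa)$-universal. The price for exact recovery is denoted $\Lambda^0_\kappa$.

Clearly $\Lambda^0_\kappa\le\Lambda_\kappa$. Asymptotic statements refer to any fixed $\kappa\ge100$. We have not optimized constants.

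### 3.2 Universality as Testing

A *test* between two disjoint sets of answers reads the output of $U$ and names one of the sets. Its *error* is the supremum, over true answers in either set, of the probability of naming the wrong one.

**Theorem 3.1 (Tests suffice).** Let $\epsilon'\le1$. Suppose that for all distinct $a,b\in\Omega$, with $D=\|a-b\|$, the mechanism $U$ admits a test between $B(a,D/49)$ and $B(b,D/49)$ of error at most $3e^{-4\epsilon'D}$. Then $U$ is $(\epsilon',100)$-universal. If such tests are given only between the points $a$ and $b$, then $U$ is $(\epsilon',100)$-universal for exact recovery.

**Theorem 3.2 (Tests are necessary).** Let $U$ be $(\epsilon',\kappa)$-universal and let $D=\|a-b\|>0$. Any two finite subsets of $B(a,D/(5\kappa))$ and $B(b,D/(5\kappa))$ admit a test of error at most $\frac\kappa2e^{-\epsilon'D/4}$. Universality for exact recovery gives the same bound for the two points $a,b$.

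### 3.3 Computing the Post-Processing

Given $\Theta$, $M$ and the tests, the map $T$ of Theorem 3.1 is as follows.

- **Step 1.** For $x\in\Theta$, let $K(x,\cdot)$ be the law of the point of $\Theta$ nearest to $M(x)$, with a fixed tie-breaking rule. Compute a stationary distribution $\nu$ of the Markov chain $K$.
- **Step 2.** For each $a$ in the support of $\nu$, draw an independent exponential variable $E_a$ of rate $\nu(a)$.
- **Step 3.** Run the test for each pair in the support. Set $W_{ab}=-W_{ba}=1$ if it names $a$. Say that $a$ *beats* $b$ if $E_a<E_b\exp(2\epsilon'\|a-b\|W_{ab})$.
- **Step 4.** Let $\operatorname{rad}(b)$ be the largest distance from $b$ to a point that beats it, or zero if there is none. Return a minimizer of $\operatorname{rad}$.

Steps 3 and 4 are a version of Birgé's weighted tournament [4]. Step 1 provides weights that make the guarantee independent of $d$ and $|\Theta|$. It uses only the description of $M$, which is never run on the private data.

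## 4 Privacy and Utility

### 4.1 Two Mechanisms

Both mechanisms begin with a data-independent draw based on the measure $\mu$ in (3).

**Algorithm 1: Random hyperplanes (any norm).**

1. Draw a Poisson process of pairs $(\xi,t)$, with $t\in\mathbb R$, of intensity $\frac{\epsilon}{24}\,\mu(d\xi)\,dt$. The pair represents the hyperplane $\langle\xi,x\rangle=t$.
2. A *labeling* $\sigma$ assigns a sign to each pair and agrees with $\operatorname{sign}(-t)$ on all but finitely many pairs. There are countably many labelings. Define
$$c(\theta,\sigma)=\sup_{(\xi,t)}\big(\sigma(\xi,t)\,(t-\langle\xi,\theta\rangle)\big)_+ .$$
This is the largest margin by which $\sigma$ puts $\theta$ on the wrong side of a hyperplane.
3. Publish the process and a labeling drawn with probability proportional to $e^{-\epsilon c(\theta,\sigma)/2}$.

**Algorithm 2: Random Laplace scales (sign-invariant norms).**

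1. Let $s=(|\xi_i|)_i$ with $\xi\sim\mu$. Draw independent copies $s_1,\dots,s_{d^2}$ of $s$.
2. With $\epsilon_0=\epsilon/(2\ln(ed))$, set
$$w=\epsilon_0\Big(\mathbb E s+\sum_{n=1}^{d^2}\frac{s_n}{n}\Big).$$
3. Publish the samples $s_n$ and the vector $Y=(\theta_i+L_i/w_i)_i$.

By (3), every coordinate of $\mathbb Es$ is positive, so $Y$ is well defined.

### 4.2 Privacy Analysis

**Theorem 4.1.** Both algorithms are well defined and $\epsilon$-DP.

The guarantee holds conditionally on the first draw, which is why that draw can be published. This differs from the privacy bound of [20], which is computed for the compound noise density.

### 4.3 Utility Analysis

**Theorem 4.2 (Main theorem).** Let $\Omega=\mathbb R^d$ and $0<\epsilon\le1$.

(a) For every norm and every $\kappa\ge1$,
$$\Lambda_\kappa\ \ge\ \Lambda^0_\kappa\ \ge\ \frac{\pi_1}{8\ln(10\kappa)}.$$

(b) For every norm, Algorithm 1 gives $\Lambda^0_{100}\le192\,\pi_1$.

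(c) For every sign-invariant norm, Algorithm 2 gives $\Lambda_{100}\le8800\,\pi_1\ln(ed)$.

Part (a) applies to every oblivious mechanism, whether or not it adds noise. Its dependence on $\kappa$ is only logarithmic. Thus a release that competes with tailored mechanisms of the *same* budget needs $\kappa\ge\frac1{10}e^{\sqrt d/8}$, whatever the norm.

## 5 Case Studies

### 5.1 Standard Queries

**Theorem 5.1.** For $0<\epsilon\le1$ and fixed $\kappa\ge100$, both $\Lambda_\kappa$ and $\Lambda_\kappa^0$ have the following orders. Datasets may have any size.

| Query | $\Omega$ | Norm | Price |
|---|---|---|---|
| Scalar sum | $\mathbb R$ | absolute value | $\Theta(1)$ |
| Vector sum | $\mathbb R^d$ | $\ell_p$, $1\le p\le\infty$ | $\Theta(d^{\max\{1/2,\,1-1/p\}})$ |
| $d$ counts | $\mathbb N^d$ | $\ell_\infty$ | $\Theta(d)$ |
| Histogram | $\mathbb N^d$ | $\ell_1$ | $\Theta(\min\{\sqrt d,1/\epsilon\})$ |

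In each row, Laplace noise with equal fixed scales attains the bound.

The three families of [5] therefore behave differently. A scalar sum has constant price, and so does a histogram at constant $\epsilon$. For $d$ counts, nothing improves on dividing the budget by more than a constant factor.

### 5.2 Random Versus Fixed Scales

Let $d=J^2$ with $J\ge2$, and let $\|v\|$ be the sum of the $J$ largest values $|v_i|$. The unit ball contains records that add one unit to a single coordinate. It also contains records that add $1/J$ to every coordinate.

**Theorem 5.2.** For this norm $\pi_1\le2\sqrt d$, so Algorithm 2 has price $O(\sqrt d\log d)$. In contrast, let $A$ be any fixed matrix. If $\theta\mapsto A\theta+L$ is $\epsilon$-DP and $(\epsilon',\kappa)$-universal, even just for exact recovery, then
$$\frac{\epsilon}{\epsilon'}\ge\frac{d^{3/4}}{7\ln(10\kappa)}.$$

### 5.3 Norms Without Sign Invariance

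Let $d\ge2$ be a power of two. Let $H$ be an orthogonal matrix with entries $\pm d^{-1/2}$, and put $\|v\|=\max\{|v|_\infty,|Hv|_\infty\}$.

**Theorem 5.3.** For this norm $\pi_1\le2\sqrt d$. However, for $\epsilon\le1$ we have $\Lambda_\kappa\ge c\,d/(\kappa^2\ln d)$, where $c>0$ is an absolute constant.

So Theorem 4.2(c) does not extend to all norms.

## 6 Related Work

**Universal optimality.** The exact theory is due to [5, 13, 14]. Fernandes, McIver and Morgan [10] proved universal optimality of the Laplace mechanism for continuous scalar queries under metric privacy. Fernandes et al. [11] studied general metrics. A recent preprint [22] measures a price of universality, in utility, for releasing one finite-valued state. We measure it in budget and relate it to the geometry of a vector query.

**Noise perturbation.** The staircase mechanism [12], the $K$-norm mechanism [15] and the matrix mechanism [18] optimize or nearly optimize a given measure of error. They are not compared with mechanisms tailored to each recipient's side information. Randomizing the Laplace scale is the idea of [20]. Algorithm 2 randomizes a vector of scales, with a distribution that depends only on the norm and the budget.

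**Techniques.** Estimation from tests between balls goes back to Le Cam [17] and Birgé [4]. Algorithm 1 applies the exponential mechanism [19] to random hyperplanes, which are familiar from similarity hashing [6]. Its score resembles inverse sensitivity [1]. The histogram lower bound uses Enflo's inequality [9]. The proof of Theorem 5.3 bounds Fisher information by mutual information, as in [2], using an elementary entropy inequality [3].

**Summary.** These tools are established. To our knowledge, the connection between universality and $\pi_1$, and the resulting prices, are new.

## 7 Conclusion

For oblivious mechanisms with $\epsilon\le1$, the 1-summing constant determines the price of universality for exact recovery in every norm. For sign-invariant norms it determines the price for all monotone metrics within a logarithmic factor, and Laplace noise with random scales attains this bound.

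We do not know whether the logarithm is necessary, or which invariant replaces $\pi_1$ for general metrics and general norms. We make no claim that $\mu$ can be computed efficiently for an arbitrary norm. Metrics that are not functions of the error norm, such as relative entropy, lie outside our model.

## Appendix A: Proofs

A *norming functional* of $v$ is a vector $u$ with $\|u\|_*=1$ and $\langle u,v\rangle=\|v\|$.

### A.1 Proof of Theorem 3.1

Use the post-processing of Section 3.3. Fix $\theta\in\Theta$ and $\gamma\ge0$, and let $\beta=\Pr[\|M(\theta)-\theta\|>\gamma]$. We may assume $\beta\le1/2$.

Put $r=2\gamma$ and $B=\Theta\cap B(\theta,r)$. Rounding to the nearest point of $\Theta$ at most doubles the error, so $K(\theta,\Theta\setminus B)\le\beta$.

*The stationary weights.* Under $\nu$, the flows into and out of $B$ agree:
$$\sum_{a\notin B}\nu(a)K(a,B)=\sum_{b\in B}\nu(b)K(b,\Theta\setminus B).$$
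Applying (1) to $M$ gives, for $a\notin B$ and $b\in B$,
$$K(a,B)\ge\tfrac12e^{-\epsilon'(\|a-\theta\|+1)},\qquad K(b,\Theta\setminus B)\le e^{\epsilon'(r+1)}\beta .$$
Hence
$$\sum_{a\notin B}\nu(a)\,e^{-\epsilon'(\|a-\theta\|+r)}\le2e^{2\epsilon'}\beta\,\nu(B).\tag{5}$$
In particular $\nu(B)>0$.

*The tournament.* Let $b$ be the point of $B\cap\operatorname{supp}\nu$ with the smallest exponential variable. This minimum has mean $1/\nu(B)$. It is independent of the identity of $b$, of the variables $E_a$ with $a\notin B$, and of the tests.

Condition on $b$. Let $a\in\operatorname{supp}\nu$ satisfy $D:=\|a-b\|>49r$. Then $a\notin B$ and $\theta\in B(b,D/49)$. Since $\Pr[E_a<t]\le\nu(a)t$,
$$\Pr[a\text{ beats }b\mid b]\le\frac{\nu(a)}{\nu(B)}\big(e^{-2\epsilon'D}+3e^{-4\epsilon'D}e^{2\epsilon'D}\big)=\frac{4\nu(a)}{\nu(B)}e^{-2\epsilon'D}.$$
We also have $2D\ge D+2r\ge\|a-\theta\|+r$. By (5), the probability that some such $a$ beats $b$ is at most $8e^2\beta\le100\beta$.

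Suppose that none does. Then $\operatorname{rad}(b)\le49r$, so the output $\hat a$ has $\operatorname{rad}(\hat a)\le49r$ as well. If $\hat a\ne b$, then almost surely one of the two beats the other. Thus $\|\hat a-b\|\le49r$, and $\|\hat a-\theta\|\le50r=100\gamma$.

When $\gamma=0$ we have $b=\theta$, so the argument uses only tests between points. ∎

### A.2 Proof of Theorem 3.2

Let $u$ norm $a-b$ and put $\gamma=D/(5\kappa)$. Let $M(\theta)$ return $a$ if
$$\big\langle u,\theta-\tfrac{a+b}2\big\rangle+L_1/\epsilon'>0,$$
and $b$ otherwise. This mechanism is $\epsilon'$-DP.

On either ball the inner product has the correct sign and magnitude at least $D/4$. So $M$ has error greater than $\gamma$ with probability at most $\frac12e^{-\epsilon'D/4}$.

Apply (4) with $\Theta$ equal to the union of the two finite sets. Except with probability $\frac\kappa2e^{-\epsilon'D/4}$, the post-processed output lies within $(\kappa+1)\gamma<D/2$ of the correct center. The test names the nearer center. For exact recovery, take $\gamma=0$ and $\Theta=\{a,b\}$. ∎

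We record a consequence. If $U$ is $(\epsilon',\kappa)$-universal for exact recovery, then
$$\operatorname{TV}(P_a,P_b)\ge0.9\quad\text{whenever}\quad\|a-b\|\ge R:=\frac{4\ln(10\kappa)}{\epsilon'}.\tag{6}$$

### A.3 Proof of Theorem 4.1

*Algorithm 1.* Fix $\theta$. The margins $|t-\langle\xi,\theta\rangle|$ form a Poisson process $m_1<m_2<\cdots$ of rate $\epsilon/12$ on the positive half-line. Therefore $\mathbb Ee^{-\epsilon m_n/4}=4^{-n}$.

Only finitely many hyperplanes separate $\theta$ from the origin. So one labeling has score zero, exactly $2^{n-1}$ have score $m_n$, and there are no others. It follows that
$$\mathbb E\sum_\sigma e^{-\epsilon c(\theta,\sigma)/4}=1+\sum_{n\ge1}2^{n-1}4^{-n}=\tfrac32.\tag{7}$$

Each $c(\cdot,\sigma)$ is 1-Lipschitz, because $\|\xi\|_*\le1$. By (7) at $\theta=0$, the normalizer is almost surely finite for all $\theta$ at once. A shift of norm at most one changes each weight, and hence the normalizer, by a factor of at most $e^{\epsilon/2}$. The mechanism is therefore $\epsilon$-DP.

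*Algorithm 2.* Sign invariance gives $\|s\|_*\le1$. Hence $\|w\|_*\le\epsilon_0(2+2\ln d)=\epsilon$. Given the samples, the privacy loss under a shift $v$ is at most $\sum_iw_i|v_i|\le\epsilon\|v\|$. ∎

### A.4 Proof of Theorem 4.2(a)

Write $\operatorname{avg}_N$ for the average over the cube $[N,2N]^d$.

**Lemma A.1.** Let $f_\theta(y)$ be jointly measurable and locally Lipschitz in $\theta$. Fix $v$, and suppose that
$$F_v(\theta)=\int|\langle\nabla f_\theta(y),v\rangle|\,dP_0(y)$$
is essentially bounded. Suppose also that $\int|f_{a+Rv}-f_a|\,dP_0\ge\frac12$ whenever $a$ and $a+Rv$ lie in the open positive orthant. Then
$$\liminf_{N\to\infty}\operatorname{avg}_NF_v\ge\frac1{2R}.$$

*Proof.* For large $N$, Rademacher's theorem and Fubini's theorem give $\frac12\le\int_0^RF_v(a+tv)\,dt$ for almost every $a$ in the cube. Average this over $a$. Translating the cube by $tv$ changes the average of a bounded function by $O(1/N)$, uniformly for $t\le R$. ∎

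**Lemma A.2.** Let $(P_\theta)$ be $\epsilon$-DP on $\mathbb R^d$, with $\epsilon\le1$. Suppose that $\operatorname{TV}(P_a,P_b)\ge0.9$ for all $a,b$ in the open positive orthant with $\|a-b\|\ge R$. Then $\pi_1\le2\epsilon R$.

*Proof.* Let $p_z=dP_z/dP_0$. Outside a single null set, the densities with $z\in\mathbb Q^d$ are positive and satisfy (1) pointwise. Define
$$f_\theta(y)=\inf_{z\in\mathbb Q^d}p_z(y)\,e^{\epsilon\|\theta-z\|}.$$
Then $\ln f_\theta(y)$ is $\epsilon$-Lipschitz in $\theta$, and $e^{-\epsilon}p_\theta\le f_\theta\le p_\theta$ for rational $\theta$. Consequently $\theta\mapsto f_\theta$ is continuous in $L^1(P_0)$ and $\int f_\theta\,dP_0\le1$. Moreover, $\|\nabla f_\theta\|_*\le\epsilon f_\theta$ almost everywhere.

For rational $a,b$ as in the hypothesis, $\int\min(f_a,f_b)\,dP_0\le0.1$. Hence
$$\int|f_a-f_b|\,dP_0\ge2e^{-1}-0.2>\tfrac12 .$$
By continuity the same holds for all such $a,b$.

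Take nonzero vectors $v_1,\dots,v_n$ and apply Lemma A.1 to each $v_j/\|v_j\|$. By homogeneity,
$$\frac1{2R}\sum_j\|v_j\|\le\liminf_{N\to\infty}\operatorname{avg}_N\sum_jF_{v_j}\le\epsilon\max_{\|u\|_*\le1}\sum_j|\langle u,v_j\rangle|.$$
Definition 2.2 now gives $\pi_1\le2\epsilon R$. ∎

Combining Lemma A.2 with (6) gives $\pi_1\le8\ln(10\kappa)\,\epsilon/\epsilon'$, which is part (a). ∎

### A.5 Proof of Theorem 4.2(b)

The normalizer in Algorithm 1 is at least one. By (7), the published labeling satisfies
$$\Pr[c(\theta,\sigma)>t]\le\tfrac32e^{-\epsilon t/4}.$$

Fix $a\ne b$, and let $D=\|a-b\|$ and $m=D/\pi_1$. Call a hyperplane *deep* if it separates $a$ from $b$ and both margins exceed $m/4$. By (3), the number of deep hyperplanes is Poisson with mean
$$\frac\epsilon{24}\,\mathbb E\big(|\langle\xi,a-b\rangle|-\tfrac m2\big)_+\ge\frac{\epsilon m}{48}.$$

The test names the point with the smaller score. Suppose that the true answer is $a$, that a deep hyperplane exists, and that $c(a,\sigma)\le m/4$. Then $\sigma$ labels this hyperplane correctly for $a$. So $c(b,\sigma)>m/4$ and the test is right. The case of $b$ is symmetric.

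The error is therefore at most
$$e^{-\epsilon m/48}+\tfrac32e^{-\epsilon m/16}\le3e^{-\epsilon D/(48\pi_1)}.$$
Theorem 3.1 applies with $\epsilon'=\epsilon/(192\pi_1)$. ∎

### A.6 Proof of Theorem 4.2(c)

Fix $a\ne b$, and let $v=a-b$ and $D=\|v\|$. Coordinate reflections preserve the norm and the noise, so we may assume $v\ge0$. We may then choose a norming functional $u\ge0$.

We construct a test and analyze it when $\theta=a+z$ with $\|z\|\le D/49$. The case $\theta=b+z$ is symmetric. Below, $|z|$ denotes the vector of absolute values.

*Step 1: Decomposing $u$.* Apply (3) to $\tau\circ x$ and average over uniform signs $\tau$. This gives
$$\langle u,x\rangle\le\|x\|\le\pi_1\,\mathbb E|s\circ x|_2\qquad(x\in\mathbb R^d).$$
The Hahn–Banach theorem in $L^1(\ell_2^d)$ yields a measurable map $g(s)$ with
$$|g(s)|_2\le1,\qquad \mathbb E[s\circ g(s)]=u/\pi_1.\tag{8}$$
We may take $g\ge0$. To do so, replace $g_i$ by $|g_i|$ and multiply it by a constant in $[0,1]$ that restores (8).

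Put $g_n=g(s_n)$, $c_n=s_n\circ g_n$ and $x_n=\langle c_n,v\rangle$. Then $\mathbb Ex_n=D/\pi_1$ and $0\le x_n\le\langle s_n,v\rangle\le D$. Set
$$\lambda=\epsilon_0/100,\qquad n_0=\lambda D/\pi_1.$$
We will show that some test has error at most $3e^{-n_0/11}$.

*Step 2: Distant pairs.* Suppose that $\lambda D>d^2$. Since $\pi_1\le d$, we have $\epsilon_0D/\pi_1>100d$. Test the sign of $\langle u,Y-\frac{a+b}2\rangle$, whose noiseless value is at least $D/4$.

By (8), $u_i\le\pi_1(\mathbb Es)_i\le\pi_1w_i/\epsilon_0$. So the noise has magnitude at most $(\pi_1/\epsilon_0)|L|_1$. As $\mathbb Ee^{|L|_1/2}=2^d$, the error is at most
$$2^de^{-\epsilon_0D/(8\pi_1)}\le e^{-\epsilon_0D/(10\pi_1)}\le e^{-n_0/11}.$$

*Step 3: Voting.* Now suppose that $\lambda D\le d^2$. Call $n$ a *voter* if $n\le\lambda x_n$. A voter chooses $a$ or $b$ according to the sign of
$$\frac{\langle c_n,Y-\frac{a+b}2\rangle}{x_n}=\frac12+\frac{\langle c_n,z\rangle}{x_n}+\eta_n,\qquad\eta_n=\sum_i\frac{c_{n,i}L_i}{w_ix_n}.$$
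The test follows the majority.

Call a voter *biased* if $\langle c_n,|z|\rangle\ge x_n/4$, and *noisy* if $|\eta_n|\ge1/4$. A voter that is neither votes correctly. Let $S$ count the voters and $S'$ the biased voters. The test can fail only if $S'\ge S/4$ or if at least $S/4$ voters are noisy.

*Step 4: Biased voters.* Since $\lambda x_1\le d^2$, summing over $n$ gives
$$\mathbb ES=\mathbb E\lfloor\lambda x_1\rfloor\ge n_0-1$$
and
$$\mathbb ES'=\mathbb E\big[\lfloor\lambda x_1\rfloor\,\mathbf 1\{x_1\le4\langle c_1,|z|\rangle\}\big]\le\frac{4\lambda\langle u,|z|\rangle}{\pi_1}\le\frac{4n_0}{49}.$$
The last inequality uses sign invariance. The samples are independent, so
$$\mathbb Ee^{(4S'-S)/5}\le\exp\Big(-(1-e^{-1/5})\,\mathbb ES+(e^{3/5}-e^{-1/5})\,\mathbb ES'\Big).$$
Using $1-e^{-1/5}\ge0.18$ and $e^{3/5}-e^{-1/5}\le1.01$, we obtain
$$\mathbb Ee^{(4S'-S)/5}\le1.2\,e^{-n_0/11}.\tag{9}$$
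By Markov's inequality, the same quantity bounds $\Pr[S'\ge S/4]$.

*Step 5: Noisy voters.* All voters share one Laplace vector, so we bound their noise jointly. Condition on the samples and put $\alpha_{n,i}=\epsilon_0s_{n,i}/(nw_i)$. The definition of $w$ gives $\sum_n\alpha_{n,i}\le1$. For a voter $n$,
$$\frac{c_{n,i}}{w_ix_n}=\alpha_{n,i}\,g_{n,i}\,\frac n{\epsilon_0x_n}\le\frac{\alpha_{n,i}\,g_{n,i}}{100}.$$

Fix signs $\tau_n$ for the voters and write $\sum_n\tau_n\eta_n=\langle q,L\rangle$. Then $|q|_\infty\le1/100$. By Cauchy–Schwarz,
$$|q|_2^2\le10^{-4}\sum_i\sum_{\text{voters }n}\alpha_{n,i}\,g_{n,i}^2\le10^{-4}S.$$
So (2) gives $\mathbb Ee^{50\langle q,L\rangle}\le e^{S/3}$.

If at least $S/4$ voters are noisy, then some choice of signs has $\langle q,L\rangle\ge S/16$. The conditional probability of this is at most
$$2^Se^{S/3}e^{-50S/16}\le e^{-2S}\le e^{(4S'-S)/5}.$$
By (9), the unconditional probability is at most $1.2e^{-n_0/11}$.

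In both cases the error is at most $3e^{-n_0/11}=3e^{-\epsilon_0D/(1100\pi_1)}$. Theorem 3.1 applies with
$$\epsilon'=\frac{\epsilon_0}{4400\pi_1}=\frac{\epsilon}{8800\,\pi_1\ln(ed)}.\qquad∎$$

### A.7 Proof of Theorem 5.1

Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\operatorname{TV}\le h$ and that $h^2$ is subadditive over products. If the log-likelihood ratio is bounded in magnitude by $t$, then
$$h^2\le2\big(1-\operatorname{sech}(t/2)\big)\le t^2/4.\tag{10}$$
Throughout, $R$ is as in (6), and $R\ge1$ because $\epsilon'\le1$.

*Sums.* Let $C_p=d^{\max\{1/2,1-1/p\}}$. The coordinate vectors in Definition 2.2 give $\pi_1\ge d^{1-1/p}$. Together with $\pi_1\ge\sqrt d$, this gives $\pi_1\ge C_p$. Theorem 4.2(a) supplies the lower bound.

For the upper bound, take $w_i=\epsilon d^{1/p-1}$, which is $\epsilon$-DP. Let $u$ norm $a-b$ and test the sign of $\langle u,Y-\frac{a+b}2\rangle$. Since $|u|_2\le\max\{1,d^{1/p-1/2}\}$, the noise has the form $(C_p/\epsilon)\langle g,L\rangle$ with $|g|_2\le1$. By (2), it exceeds $D/4$ with probability at most $e^{1/3}e^{-\epsilon D/(8C_p)}$. Theorem 3.1 gives price at most $32C_p$. The scalar sum is the case $d=1$.

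*Counts.* The upper bound for $p=\infty$ applies unchanged. For the lower bound, extend the mechanism to $\mathbb R^d$ through the map $\theta\mapsto(\lfloor|\theta_i|\rfloor)_i$. The extension is $\epsilon$-DP and satisfies the hypothesis of Lemma A.2 with $R+1$ in place of $R$. Hence $d\le2\epsilon(R+1)\le4\epsilon R$.

*Histograms.* Take $w_i=\epsilon$. The case $p=1$ gives price at most $32\sqrt d$. For integer $a,b$, the norming functional $u=\operatorname{sign}(a-b)$, with $\operatorname{sign}0=0$, also satisfies $|u|_2^2\le D$. By (2) with $t=3\epsilon/32$, the error of the same test is at most
$$e^{4t^2D/3-t\epsilon D/4}=e^{-3\epsilon^2D/256}.$$
This gives price at most $342/\epsilon$.

For the lower bound, let $k=\min\{d,\lceil R\rceil\}$ and $m=\lceil R/k\rceil$. Consider the histograms $mx$ with $x\in\{0,1\}^k$, padded by zeros. Enflo's inequality [9] states that a map $F$ from the cube to a Hilbert space satisfies
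$$\mathbb E\|F(x)-F(\mathbf 1-x)\|^2\le\sum_{i=1}^k\mathbb E\|F(x)-F(x^{\oplus i})\|^2 ,$$
where $x$ is uniform and $x^{\oplus i}$ has its $i$th bit flipped.

Apply this to the square roots of the output densities. Antipodal histograms are at distance $mk\ge R$, so (6) and (10) give $0.81\le km^2\epsilon^2/4$.

- If $R\le d$, then $m=1$ and $k\le2R$, so $\epsilon R\ge1.6/\epsilon$.
- If $R>d$, then $k=d$ and $m\le2R/d$, so $\epsilon R\ge0.9\sqrt d$.

Since $\epsilon R=4\ln(10\kappa)\,\epsilon/\epsilon'$, the lower bounds follow. ∎

### A.8 Proof of Theorem 5.2

Let $\xi$ have independent uniform signs on a uniformly random set of $J$ coordinates, and zeros elsewhere. Then $\|\xi\|_*\le1$.

Fix $v$ and let $I$ index its $J$ largest coordinates in magnitude. The support of $\xi$ meets $I$ with probability at least $1-(1-1/J)^J\ge1/2$. Given that it does, a uniformly chosen element of the intersection is uniform on $I$. Given the support, $\mathbb E|\langle\xi,v\rangle|$ is at least $|v_i|$ for each $i$ in the support. Therefore $\mathbb E|\langle\xi,v\rangle|\ge\|v\|/(2J)$, and $\pi_1\le2J$.

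Now let $A\theta+L$ be $\epsilon$-DP, so that $|Av|_1\le\epsilon\|v\|$ for all $v$. Sign vectors have norm $J$. By duality, $|A^{\mathsf T}\tau|_1\le\epsilon J$ for every sign vector $\tau$. Khintchine's inequality $\mathbb E|\langle\tau,x\rangle|\ge|x|_2/\sqrt2$ [16] then gives
$$\sum_i|Ae_i|_2\le\sqrt2\,\epsilon J.$$
So at least $d/2\ge J$ columns have length at most $2\sqrt2\,\epsilon/J$.

Let $v$ have entries $\pm R/J$ on $J$ of these columns and zeros elsewhere, with $R$ as in (6). Then $\|v\|=R$. By averaging over the signs, we can choose them so that $|Av|_2^2\le8\epsilon^2R^2/J^3$. By (6), (10) and subadditivity,
$$0.81\le h^2(P_0,P_v)\le\tfrac14|Av|_2^2\le2\epsilon^2R^2/J^3.$$
Thus $\epsilon R\ge0.6\,d^{3/4}$, which gives the claim. ∎

### A.9 Proof of Theorem 5.3

We have $|Hv|_\infty\le|v|_1/\sqrt d$ and $|v|_\infty\le|Hv|_1/\sqrt d$. So the uniform measure on the $d$ coordinate functionals and the $d$ rows of $H$ satisfies (3) with constant $2\sqrt d$.

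Let $U=(P_\theta)$ be $\epsilon$-DP and $(\epsilon',\kappa)$-universal, with $\epsilon'\le\epsilon\le1$. Let $G$ be a standard Gaussian vector, so that $\mathbb E\|G\|\le g_d:=\sqrt{2\ln(4d)}$. Set
$$\gamma=\frac4{\epsilon'},\qquad R=5\kappa\gamma,\qquad\rho=\frac{\gamma}{20g_d}.$$
Let $[x]$ denote rounding to the grid $d^{-1}\mathbb Z^d$, which moves $x$ by at most one in norm. Let $f_a$ be the density of $Y=U([a+\rho G])$ with respect to $P_0$. By (1), the densities at grid points grow at most exponentially, so $f_a(y)$ is smooth in $a$.

*The derivatives must be large.* By Markov's inequality and $\gamma\ge4$, the point $[a+\rho G]$ lies in $B(a,\gamma)$ with probability at least $0.9$.

Since $\|e_i\|=1$, Theorem 3.2 gives a test between the grid points of $B(a,\gamma)$ and those of $B(a+Re_i,\gamma)$. Its error is at most $\frac\kappa2e^{-5\kappa}<0.01$. Hence $\int|f_{a+Re_i}-f_a|\,dP_0\ge\frac12$ for all $a$ and $i$.

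*Privacy keeps them small.* By (1), the mutual information satisfies
$$I(G;Y)\le\mathbb E\,\mathrm{KL}\big(P_{[a+\rho G]}\,\|\,P_a\big)\le\epsilon(\gamma/20+2)\le\epsilon\gamma .$$
A distribution with mean $m$ has KL divergence at least $|m|_2^2/2$ from the standard Gaussian. This is the variational formula for entropy [3] applied to $x\mapsto\langle m,x\rangle$. Applying it to the law of $G$ given $Y$ yields
$$\mathbb E\big|\mathbb E[G\mid Y]\big|_2^2\le2\epsilon\gamma.$$

Differentiating the Gaussian density gives $\nabla f_a(y)=f_a(y)\,\mathbb E[G\mid Y=y]/\rho$. In the notation of Lemma A.1, it follows that
$$\sum_iF_{e_i}(a)=\frac1\rho\,\mathbb E\big|\mathbb E[G\mid Y]\big|_1\le\frac{\sqrt{2d\epsilon\gamma}}\rho\qquad\text{for every }a.$$

Lemma A.1 now gives $d/(2R)\le\sqrt{2d\epsilon\gamma}/\rho$. Rearranging,
$$\frac{4\epsilon}{\epsilon'}=\epsilon\gamma\ge\frac{d\rho^2}{8R^2}=\frac{d}{160000\,\kappa^2\ln(4d)}.\qquad∎$$
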